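\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem*{thm*}{Theorem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\Vol}{\mathrm{Vol}}

\begin{document}

\title{The Doeblin Constant for Brownian Motion in a Bounded Convex Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At any time $t>0$, the law of a Brownian motion reflected in a bounded convex set dominates a fixed multiple of the uniform distribution, whatever the starting point. We ask how small the best such multiple can be for a convex set of diameter at most $d$ in $\mathbb{R}^n$. For all $n$ and all $t\le d^2$ we show that the answer, up to universal constant factors, is
\[
\frac{d}{\sqrt t}\,\min\Big\{n,\frac{d^2}{t}\Big\}^{-1/3}e^{-d^2/2t}.
\]
At short times and in high dimensions, the interval is therefore not the worst case. The best bound that does not depend on the dimension has the prefactor $(d^2/t)^{1/6}$.
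\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb{R}^n$ be bounded, open and convex, and let $\sigma$ be the uniform distribution on $\Omega$. Consider Brownian motion in $\Omega$, with generator $\frac12\Delta$ and normal reflection at the boundary. We write $P_t$ for its semigroup, $\mu P_t$ for its law at time $t$ when the initial law is $\mu$, and $h_t(x,y)$ for its transition density \emph{with respect to $\sigma$}. Thus $h_t$ is $\Vol(\Omega)$ times the Neumann heat kernel. The process is uniformly ergodic, and the classical reason is Doeblin's condition: $\delta_xP_t\ge\varepsilon\sigma$ for every $x$. The best $\varepsilon$ is $\inf_{x,y}h_t(x,y)$, and $1-\varepsilon$ is then the worst-case separation distance to equilibrium.

Loper \cite{loper} bounded the total variation distance to equilibrium in terms of the diameter alone. He showed that the interval attains his bound within a factor of two, and suggested that it may be a worst case for mixing. He also asked how mixing depends on the dimension. We put both questions to the Doeblin constant, and study
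\[
M_n(t,d)=\inf\big\{h_t(x,y):\ \Omega\subset\mathbb{R}^n\text{ open and convex},\ \operatorname{diam}\Omega\le d,\ x,y\in\Omega\big\}.
\]
By scaling, this depends on $t$ and $d$ only through $\rho=d/\sqrt t$. Two bounds are known.
\begin{enumerate}
\item On the interval $[0,d]$ the density is smallest between the two endpoints, where the method of images evaluates it. Thin boxes approach the same value in every dimension. Hence
\begin{equation}\label{eq:interval}
M_n(t,d)\le M_1(t,d)=\sqrt{8/\pi}\;\rho\sum_{j\ge0}e^{-(2j+1)^2\rho^2/2}.
\end{equation}
\item Wang's dimension-free Harnack inequality \cite{wang97,wang10} implies $h_t(x,y)\ge e^{-|x-y|^2/2t}$. Hence
\begin{equation}\label{eq:wang}
M_n(t,d)\ge e^{-\rho^2/2}.
\end{equation}
\end{enumerate}
These differ by a factor of order $\rho$, which is unbounded at short times. There are other heat kernel estimates that are uniform over convex sets, from Li and Yau \cite{liyau} to the recent work of Frank and Larson \cite{fl}, but their constants depend on $n$. We know of no earlier dimension-free improvement of the order in Equation \ref{eq:wang}.

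It turns out that neither bound has the right order in high dimensions. Throughout, $c$ and $C$ denote positive universal constants which may change from line to line.

\begin{thm*}
For every $n\ge1$ and every $0<t\le d^2$, with $\rho=d/\sqrt t$,
\[
c\,\frac{\rho}{\min\{n,\rho^2\}^{1/3}}\,e^{-\rho^2/2}\ \le\ M_n(t,d)\ \le\ C\,\frac{\rho}{\min\{n,\rho^2\}^{1/3}}\,e^{-\rho^2/2}.
\]
In particular, $\inf_nM_n(t,d)$ lies between two universal multiples of $(d^2/t)^{1/6}e^{-d^2/2t}$.
\end{thm*}
\begin{proof}
The proof is completed at the end of Section 4.
\end{proof}

So when $n$ and $d^2/t$ are both large, some convex sets have a Doeblin constant far below that of the interval. The sets we construct depend on $t$.

Here is an informal account of the exponent $1/3$. A path that crosses a long tube in a short time travels along it at nearly constant speed. Suppose that it starts at an atypical point of the cross-section, and needs almost half of the journey to reach a typical one. Then, away from the middle of the tube, we can cut off the typical part of the cross-section and the path will not notice. This lowers $\Vol(\Omega)$, and with it $h_t$. To cut off a great deal, the transverse entropy must fall abruptly just before time $t/2$. If it falls too abruptly, however, the crossing is dominated by paths that never reach the typical part. The critical case is an entropy proportional to $(t/2-s)^3$ at time $s$. The entropy available is of order $\min\{n,\rho^2\}$, so the fraction of the tube that must be kept is of order $\min\{n,\rho^2\}^{-1/3}$.

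The rest of the article has four sections:
\begin{enumerate}
\setcounter{enumi}{1}
\item \emph{Known results.} We list the facts about entropy, optimal transport and the Airy function that we need.
\item \emph{Application of known results.} We prove a lower bound on $h_t(x,y)$ for every bounded convex set.
\item \emph{A set with a small Doeblin constant.} We construct the matching example and deduce the main theorem.
\item \emph{Conclusions.} We describe what is left open.
\end{enumerate}

\section{Known results}

Write $H(\mu|\nu)$ for relative entropy, and put
\[
H(\mu)=H(\mu|\sigma),\qquad I(\mu)=\int\Big|\nabla\log\frac{d\mu}{d\sigma}\Big|^2d\mu .
\]
Write $W$ for the quadratic Wasserstein distance and $W_1$ for the Wasserstein distance of order one. For $t>0$ the density $h_t$ is positive and continuous up to the boundary \cite{basshsu}. It is smooth up to the boundary when $\partial\Omega$ is smooth.

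\begin{lem}\label{lem:known}
Let $\Omega$ be bounded and convex with smooth boundary. Let $s>0$ and $x,y\in\Omega$.
\begin{enumerate}
\item For smooth $f$ we have $|\nabla P_sf|\le P_s|\nabla f|$. Moreover $W(\delta_xP_s,\delta_yP_s)\le|x-y|$, and every $1$-Lipschitz function has variance at most $s$ under $\delta_xP_s$.
\item For all probability measures $\mu,\nu,\pi$ on $\Omega$,
\[
H(\nu P_s|\pi P_s)\le H(\mu|\pi)+\frac{W^2(\mu,\nu)}{2s}.
\]
In particular, $H(\delta_yP_s|\delta_xP_s)\le|x-y|^2/2s$ and $H(\delta_xP_s)\le(\operatorname{diam}\Omega)^2/2s$.
\item $H$ is convex along $W$-geodesics, and
\[
W^2(\mu P_s,\nu)\le W^2(\mu,\nu)+s\big(H(\nu)-H(\mu P_s)\big).
\]
\item The function $s\mapsto H(\delta_xP_s)$ is convex with derivative $-\frac12I(\delta_xP_s)$, and $I(\delta_xP_s)\le n/s$.
\end{enumerate}
\end{lem}

\begin{proof}
For statement 1 see \cite[Chapter 3]{wangbook}.

Statement 2 is an integrated form of the log-Harnack inequality $P_s\log f(y)\le\log P_sf(x)+|x-y|^2/2s$ of \cite{wang10}; compare \cite{ac}. Take $f=d(\nu P_s)/d(\pi P_s)$, integrate against an optimal coupling of $\mu$ and $\nu$, and use $\int\log P_sf\,d\mu\le H(\mu|\pi)+\log\int P_sf\,d\pi=H(\mu|\pi)$.

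Statement 3 consists of McCann's displacement convexity and the evolution variational inequality for the heat flow; see \cite{ags,asz}.

In statement 4 the derivative comes from an integration by parts. The Fisher information is nonincreasing by statement 1 and Cauchy--Schwarz. The last bound is the Li--Yau inequality $|\nabla\log h_s|^2-2\partial_s\log h_s\le n/s$ of \cite{liyau}, integrated against $\delta_xP_s$.
\end{proof}

Our example will be built from a weighted planar set. Weights can be realized by thin sets of higher dimension, in the following standard way.

\begin{lem}\label{lem:thin}
Let $n\ge3$. Let $\Sigma\subset\mathbb{R}^2$ be open and convex with diameter less than $d$, and let $\omega$ be smooth, positive and concave on $\bar\Sigma$. Put $dm=\omega^{n-2}d\xi$. Let $\bar P_t$ be the semigroup on $L^2(m)$ associated with the form $\frac12\int|\nabla f|^2dm$ on $H^1(\Sigma)$. Then for all nonnegative $f,\tilde f\in L^2(m)$,
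\[
M_n(t,d)\int f\,dm\int\tilde f\,dm\ \le\ m(\Sigma)\int\tilde f\,\bar P_tf\,dm .
\]
\end{lem}

\begin{proof}
Let $\mathbb{B}$ be the open unit ball of $\mathbb{R}^{n-2}$. The set $\Omega_\epsilon=\{(\xi,\epsilon\omega(\xi)\beta):\xi\in\Sigma,\ \beta\in\mathbb{B}\}$ is convex, and has diameter at most $d$ when $\epsilon$ is small. In the coordinates $(\xi,\beta)$ its uniform distribution is the product of $m/m(\Sigma)$ and the uniform distribution on $\mathbb{B}$. Its Dirichlet form is
\[
\frac12\int\Big(\big|\nabla_\xi f-(\beta\cdot\nabla_\beta f)\nabla\log\omega\big|^2+\frac{|\nabla_\beta f|^2}{\epsilon^2\omega^2}\Big)d\sigma .
\]
These forms increase as $\epsilon\downarrow0$. The limit is finite only on functions of $\xi$, where it is the form of $\bar P_t$ divided by $m(\Sigma)$. By the monotone convergence theorem for forms \cite{simon}, the semigroup of $\Omega_\epsilon$ converges strongly to $\bar P_t$ on functions of $\xi$. Now pass to the limit in $M_n(t,d)\int f\,d\sigma\int\tilde f\,d\sigma\le\int\tilde f\,P_tf\,d\sigma$.
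\end{proof}

\begin{lem}\label{lem:airy}
For $r\ge0$ put $a(r)=\mathrm{Ai}(2^{1/3}r)$ and $q=-a'/a$. Then $a>0$, $q>0$ and $a''=2ra$. The function $q$ is increasing, and as $r\to\infty$,
\[
a(r)\sim c\,r^{-1/4}e^{-(2r)^{3/2}/3},\qquad q(r)\sim\sqrt{2r}.
\]
If $\tau\ge1$ and $n-2\ge C\tau^3$, then $a^{2/(n-2)}$ is concave on $[0,\tau^2/2]$.
\end{lem}

\begin{proof}
The signs, the equation and the asymptotics are classical, as is $q(r)=\sqrt{2r}+1/(4r)+O(r^{-5/2})$; see \cite[Chapter 11]{olver}. We have $q'=q^2-2r=2a^{-2}\int_r^\infty a^2>0$. It follows that $q'\ge c(1+r)^{-1/2}$ and $q^2\le C(1+r)$. The stated concavity is the inequality $q'\ge2q^2/(n-2)$.
\end{proof}

\section{Application of known results}

In this section we prove the following pointwise bound.

\begin{thm}\label{thm:lower}
Let $\Omega\subset\mathbb{R}^n$ be open and convex with diameter at most $d$. For all $t>0$ and $x,y\in\Omega$,
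\[
h_t(x,y)\ge\max\Big\{1,\ \frac{c\,|x-y|}{\sqrt t\,\min\{n,1+d^2/t\}^{1/3}}\Big\}\,e^{-|x-y|^2/2t}.
\]
\end{thm}

Until the last step we assume that $\partial\Omega$ is smooth. Fix $t$ and $x\ne y$, and put
\[
v=\frac{|x-y|}{t},\qquad Q=\log h_t(x,y)+\frac{v^2t}{2}.
\]
Our task is to bound $Q$ from below. We start the heat flow from every point of the segment $[x,y]$. For $|u|\le t/2$ and $T<t/2$, let
\[
x_u=\frac{x+y}{2}+u\,\frac{y-x}{t},\qquad\mu_{T,u}=\delta_{x_u}P_{t/2-T},\qquad\gamma_T=\mu_{T,0}.
\]
Thus $T$ is the time that remains before $t/2$. By Lemma \ref{lem:known}, $W(\mu_{T,u},\mu_{T,u'})\le v|u-u'|$.

Each curve through this family gives a lower bound on $Q$. The next lemma is a version, for point masses, of an estimate used for the Schr\"odinger problem by Baradat and Monsaingeon \cite{bm} and by Monsaingeon, Tamanini and Vorotnikov \cite{mtv}.

\begin{lem}\label{lem:trial}
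Let $\psi$ be convex and piecewise smooth on $[-t/2,t/2]$, with $\psi(u)=|u|$ near both endpoints. Then
\[
Q\ge\frac12\int H(\mu_{\psi(u),u})\,\psi''(du)-\frac18\int\big(1-\psi'(u)^2\big)I(\mu_{\psi(u),u})\,du .
\]
\end{lem}

\begin{proof}
For $|u|<t/2$ let $\mu=\mu_{\psi(u),u}$, and let $\varrho=d\mu/d\sigma$. Put
\[
p=h_{t/2+u}(x,\cdot),\qquad\theta=\frac{1+\psi'(u)}2,\qquad f=(1-\theta)\log\varrho-\log p,\qquad\Phi(u)=\int f\,d\mu .
\]
Write $G=\nabla\log\varrho$, so that $\nabla\log p=(1-\theta)G-\nabla f$. Where $\psi$ is smooth, we differentiate $\Phi$ and integrate by parts, using the Neumann conditions for $\varrho$ and $p$. This gives
\[
\Phi'=\frac{y-x}{t}\cdot\nabla P_{t/2-\psi}f(x_u)+\frac{\psi'}{2}\int\nabla f\cdot G\,d\mu+\frac12\int(\theta G+\nabla f)\cdot\big((1-\theta)G-\nabla f\big)\,d\mu-\theta'H(\mu).
\]
The four terms come from varying $x_u$, the running time of $\mu$, the running time of $p$, and $\theta$. Since $1-2\theta=-\psi'$, the terms in $\nabla f\cdot G$ cancel. The first term is at most $v\|\nabla f\|_{L^2(\mu)}$ by Lemma \ref{lem:known}. Therefore
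\[
\Phi'\le\frac{v^2}{2}+\frac{1-\psi'^2}{8}I(\mu)-\frac{\psi''}{2}H(\mu).
\]
At a corner of $\psi$, the jump of $\Phi$ is $-\frac12H(\mu)$ times the jump of $\psi'$.

Near $u=-t/2$ we have $\theta=0$, and $\Phi=H(\delta_{x_u}P_s|\delta_xP_s)\le v^2s/2$ with $s=t/2+u$. This tends to $0$. Near $u=t/2$ we have $\theta=1$, and $\Phi\to-\log h_t(x,y)$. Integrating proves the lemma.
\end{proof}

The choice $\psi(u)=|u|$ gives $Q\ge H(\gamma_0)\ge0$, which recovers Equation \ref{eq:wang}. To go further we measure entropies from the level $H_0=H(\gamma_{-t/2})$. Put
\[
D=1+Q-H_0,\qquad E(T,u)=\frac{H(\mu_{T,u})+H(\mu_{T,-u})}{2}-H_0,\qquad E(T)=E(T,0).
\]
By Lemma \ref{lem:known}, $E(T,u)$ is convex and nondecreasing in $T$. In particular $E(T)\ge0$ for $T\ge-t/2$, and $D\ge1$. If $\psi$ is even and $\psi'(0)=0$, Lemma \ref{lem:trial} gives
\begin{equation}\label{eq:trial}
D\ge\int_0^{t/2}E(\psi(u),u)\,\psi''(du)-\frac12\int_0^{t/2}\big(1-\psi'(u)^2\big)\,\partial_TE(\psi(u),u)\,du .
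\end{equation}

We next show that $E(T,u)$ hardly depends on $u$ unless $D$ is large. The use of the evolution variational inequality here follows Daneri and Savar\'e \cite{ds}.

\begin{lem}\label{lem:flat}
Let $0<u\le T\le t/4$. For $-t/4\le S<t/2$,
\begin{equation}\label{eq:far}
\frac{W^2(\mu_{T,u},\gamma_S)+W^2(\mu_{T,-u},\gamma_S)}{2}\ge v^2u^2-uD .
\end{equation}
For $0<\epsilon\le t/8$,
\begin{equation}\label{eq:flat}
E(T-\epsilon)-\frac{uD}{\epsilon}\le E(T,u)\le E(T+\epsilon)+\frac{uD}{\epsilon}.
\end{equation}
\end{lem}

\begin{proof}
Write $\Lambda_u^2$ for the left side of Equation \ref{eq:far}. Let $s=t/2-T$ and $\nu=\gamma_SP_T=\gamma_{S-T}$, so that $H(\nu)\ge H_0$. Jensen's inequality, applied to $h_t(x,y)=\int h_{t/2}(x,\cdot)h_{t/2}(y,\cdot)\,d\sigma$, gives
\[
\log h_t(x,y)\ge H(\nu)-H(\nu|\delta_xP_{t/2})-H(\nu|\delta_yP_{t/2}).
\]
Since $|x_{-T}-x|=vs$, two applications of statement 2 of Lemma \ref{lem:known} give
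\[
H(\nu|\delta_xP_{t/2})\le H(\mu_{T,-T}|\delta_xP_s)+\frac{W^2(\mu_{T,-T},\gamma_S)}{2T}\le\frac{v^2s}{2}+\frac{W^2(\mu_{T,-T},\gamma_S)}{2T}.
\]
The same holds for $y$ and $\mu_{T,T}$. Hence $Q\ge H_0+v^2T-\Lambda_T^2/T$. The triangle inequality gives $\Lambda_T\le\Lambda_u+v(T-u)$. By Cauchy--Schwarz,
\[
v^2T-D\le\frac{\Lambda_T^2}{T}\le\frac{\Lambda_u^2}{u}+v^2(T-u),
\]
which is Equation \ref{eq:far}.

Statement 3 of Lemma \ref{lem:known} gives
\begin{align*}
W^2(\gamma_{T-\epsilon},\mu_{T,\pm u})&\le v^2u^2+\epsilon\big(H(\mu_{T,\pm u})-H(\gamma_{T-\epsilon})\big),\\
W^2(\mu_{T,\pm u},\gamma_{T+\epsilon})&\le v^2u^2+\epsilon\big(H(\gamma_{T+\epsilon})-H(\mu_{T,\pm u})\big).
\end{align*}
Average each line over the two signs and compare with Equation \ref{eq:far}.
\end{proof}

The next lemma is the source of the exponent $1/3$. We test Equation \ref{eq:trial} on hyperbolas, which are the curves for which cubic growth of $E$ is exactly critical.

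\begin{lem}\label{lem:cubic}
Let $N=1+E(t/4)$ and $\delta=t/(8N^{1/3})$. Then $E(2\delta)\le CD$.
\end{lem}

\begin{proof}
On $[\delta,t/4]$ the function $\ell(T)=2+(\delta/T)^{1/9}-(T/t)^{1/9}$ is decreasing, with values in $[1,3]$. Let
\[
A=\max_{\delta\le T\le t/4}\frac{E(T)}{T^3\ell(T)},\qquad B=\frac{A\delta^3}{D},
\]
and let the maximum be attained at $T=b$. Since $E(2\delta)\le24BD$, it is enough to bound $B$. We suppose that $B$ exceeds a large universal constant and derive a contradiction.

\smallskip\noindent\emph{The curve.} Put
\[
\zeta=(\delta/b)^{1/9}+(b/t)^{1/9}\le2,\qquad K=4200/\zeta,\qquad w=b/K .
\]
From $Ab^3\le E(b)\le N\le(t/\delta)^3$ we get $(b/t)^3\le1/B$. Hence $Kb\le4200\,t\,(b/t)^{8/9}\le t/16$. Note also that $\ell(b)-\ell(2b)\ge\zeta/14$. We take
\[
\psi(u)=\max\Big\{\sqrt{(b+w)^2+u^2}-w,\ |u|\Big\}.
\]
Then $\psi(0)=b$, and for $u\ge0$ we have $\psi(u)=u$ exactly when $u\ge u_0=b(K/2+1)$. Here $3b\le u_0\le Kb$.

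\smallskip\noindent\emph{The main term.} Let $\mathcal G$ be the right side of Equation \ref{eq:trial} with $E(T,u)$ replaced by $E(T)$. An integration by parts gives
\[
\mathcal G=E(b)-\frac12\int_0^{u_0}(1-\psi')^2E'(\psi)\,du=E(b)-\int_b^{u_0}k(T)E'(T)\,dT,
\]
where $k=(1-\psi')^2/(2\psi')$ is regarded as a function of $T=\psi(u)$. Since $\psi'^2=1-(b+w)^2/(T+w)^2$, the function $k$ is decreasing. At $T=2b$ we have $\psi'^2\le3/4$, so $k(2b)\ge1/100$.

Let $\pi$ be the positive measure on $(b,u_0]$ with $\pi([T,u_0])=k(T)$. Then $\int kE'\,dT=\int(E(T)-E(b))\,\pi(dT)$. The definition of $A$ and $b$ gives
\[
E(T)-E(b)\le A\ell(b)(T^3-b^3)-\frac{8\zeta}{14}Ab^3\,\mathbb{I}_{T\ge2b}.
\]
Furthermore, using $(\psi+w)(1-\psi')=\psi+w-u$ on $[0,u_0)$,
\[
\int(T^3-b^3)\,\pi(dT)=\frac32\int_0^{u_0}\psi^2(1-\psi')^2du\le\frac32\int_0^\infty\Big(\sqrt{(b+w)^2+u^2}-u\Big)^2du=(b+w)^3 .
\]
We have $(b+w)^3\le(1+4/K)b^3$ and $E(b)=A\ell(b)b^3$. Altogether,
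\begin{equation}\label{eq:gain}
\mathcal G\ge Ab^3\Big(\frac{\zeta}{175}-\frac{12}{K}\Big)=\frac{\zeta Ab^3}{350}.
\end{equation}

\smallskip\noindent\emph{The error.} Put $\mathcal M=3A(4Kb)^3$ and $\kappa=(D/\mathcal M)^{1/2}\le1$. Then $E(4Kb)\le\mathcal M$, so by convexity $E'(T)\le\mathcal M/(Kb)$ for $T\le3Kb$. Equation \ref{eq:flat} with $\epsilon=\kappa Kb$ gives
\[
|E(T,u)-E(T)|\le3\kappa\mathcal M\qquad(0\le u\le T\le2Kb).
\]
Let $\eta=\kappa^{2/3}b$. By convexity in $T$, for $0\le u\le u_0$,
\[
\partial_TE(\psi,u)\le\frac{E(\psi+\eta,u)-E(\psi,u)}{\eta}\le E'(\psi+\eta)+\frac{6\kappa\mathcal M}{\eta}.
\]
The inverse of $\psi$ on $[0,u_0]$ is concave. It therefore maps an interval of length $\eta$ to one of length at most $\sqrt{2(b+w)\eta+\eta^2}\le2\sqrt{b\eta}$. By Fubini's theorem,
\[
\int_0^{u_0}\big(E'(\psi+\eta)-E'(\psi)\big)\,du\le2\sqrt{b\eta}\int_b^{2Kb}E''(T)\,dT\le\kappa^{1/3}\mathcal M .
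\]
The measure $\psi''$ has mass one on $(0,u_0]$. So Equation \ref{eq:trial} gives $D\ge\mathcal G-4K\kappa^{1/3}\mathcal M$. Finally, since $(\delta/b)^{1/2}\le\zeta^{9/2}$,
\[
K\kappa^{1/3}\mathcal M=K\mathcal M^{5/6}D^{1/6}\le CK^{7/2}Ab^3B^{-1/6}(\delta/b)^{1/2}\le CB^{-1/6}\zeta Ab^3 .
\]
For large $B$, Equation \ref{eq:gain} now yields $D\ge\zeta Ab^3/700\ge A\delta^3/700=BD/700$. This is the desired contradiction.
\end{proof}

The last ingredient says that two distant transition measures cannot both have small entropy.

\begin{lem}\label{lem:room}
Let each of $\mu$ and $\nu$ have the form $\delta_zP_s$ with $z\in\Omega$ and $0<s\le t$. For $0<\lambda\le1/2$,
\[
(1-\lambda)H(\mu)+\lambda H(\nu)\ge\log\frac{\lambda W(\mu,\nu)}{\sqrt t}-4 .
\]
\end{lem}

\begin{proof}
Write $W=W(\mu,\nu)$ and $W_1=W_1(\mu,\nu)$. We may assume $W\ge4\sqrt t$, since otherwise the right side is negative. By Kantorovich duality there is a $1$-Lipschitz $f$ with $\int f\,d\mu=0$ and $\int f\,d\nu=W_1$. A $W_1$-optimal coupling satisfies $|Y-X|=f(Y)-f(X)$. Since $f$ has variance at most $t$ under both measures, it follows that $W\le W_1+2\sqrt t$. In particular $W_1\ge W/2$.

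Now let $(X,Y)$ be a $W$-optimal coupling, and let $Z_\theta=(1-\theta)X+\theta Y$. The Lipschitz bounds from $X$ and from $Y$ give
\[
\big|f(Z_\theta)-(1-\theta)f(X)-\theta f(Y)\big|\le|Y-X|-\big(f(Y)-f(X)\big).
\]
The right side has mean at most $W-W_1\le2\sqrt t$. Hence $\mathbb{E}|f(Z_\theta)-\theta W_1|\le3\sqrt t$. By displacement convexity and the variational formula for entropy,
\[
(1-\theta)H(\mu)+\theta H(\nu)\ge H(\text{law of }Z_\theta)\ge-3-\log\int e^{-|f-\theta W_1|/\sqrt t}\,d\sigma .
\]
Average over $\theta\in[0,2\lambda]$ and use Jensen's inequality. At each point of $\Omega$, the average of the integrand is at most $\sqrt t/(\lambda W_1)\le2\sqrt t/(\lambda W)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We have already seen that $Q\ge0$. Take $N$ and $\delta$ from Lemma \ref{lem:cubic}, and put
\[
J=\frac{v\delta}{\sqrt t}=\frac{|x-y|}{8\sqrt t\,N^{1/3}} .
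\]
Since $E(t/4)=H(\delta_{x_0}P_{t/4})-H(\delta_{x_0}P_t)$, statements 2 and 4 of Lemma \ref{lem:known} give $N\le1+\min\{n\log2,\ 2d^2/t\}$. So it suffices to show that $Q\ge\log J-C$.

If $D\ge v^2\delta/4$, then $Q\ge D-1\ge2J^2-1$ and we are done. Otherwise we use Equation \ref{eq:far} with $u=T=S=\delta$. The two distances $W(\mu_{\delta,\pm\delta},\gamma_\delta)$ are at most $v\delta$, and their mean square is at least $\frac34v^2\delta^2$. Hence both are at least $v\delta/\sqrt2$. There are two cases:
\begin{enumerate}
\item If $W(\gamma_{-t/2},\gamma_\delta)\ge v\delta/3$, we apply Lemma \ref{lem:room} to this pair.
\item If not, then $W(\gamma_{-t/2},\mu_{\delta,\pm\delta})\ge v\delta/3$ for both signs. We apply Lemma \ref{lem:room} to these two pairs and average.
\end{enumerate}
In either case, with $\mu=\gamma_{-t/2}$ and $\lambda=1/(2D)$,
\[
H_0+\lambda\max\{E(\delta),E(\delta,\delta)\}\ge\log(\lambda J/3)-4 .
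\]
By Equation \ref{eq:flat} and Lemma \ref{lem:cubic}, the maximum is at most $E(2\delta)+D\le CD$. So $H_0\ge\log J-\log D-C$, and
\[
Q=H_0+D-1\ge\log J-C .
\]

For general $\Omega$, take smooth convex sets increasing to $\Omega$. Their volumes converge to that of $\Omega$, and their reflected Brownian motions started at $x$ converge weakly to that of $\Omega$ \cite{bc}. The bound passes to the limit after integration in $y$ against a nonnegative, continuous, compactly supported function. It then holds pointwise by continuity.
\end{proof}

\section{A set with a small Doeblin constant}

In this section we reset the notation. Let $\tau\ge\tau_0$ and $v\ge16\tau$, where $\tau_0$ is a large universal constant. Put
\[
S=\tau+1,\qquad L=\tau^2/2,\qquad R=vS+1/v .
\]
With $a$ and $q$ as in Lemma \ref{lem:airy}, define
\[
\Sigma=\big\{(z,r):\ |z|/v<r<L,\ \ z^2+(L-r)^2<R^2\big\},\qquad dm=a(r)^2\,dz\,dr .
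\]
The set $\Sigma$ is convex, is symmetric under $z\mapsto-z$, and has diameter at most $2R$. Its boundary consists of a flat top, two circular arcs, and a shallow V-shaped bottom. On the arcs $|z|\ge v\tau/2$. Although $\Sigma$ has length about $2v\tau$, its mass is only
\begin{equation}\label{eq:mass}
m(\Sigma)\le\int_0^\infty2vr\,a(r)^2dr\le Cv .
\end{equation}

Let $\bar P_s$ be the semigroup of the form $\frac12\int|\nabla f|^2dm$ on $H^1(\Sigma)$. Its generator is $\frac12\Delta-q(r)\partial_r$, so the vertical drift is that of the Ferrari--Spohn diffusion \cite{fs}. We write $\|\cdot\|$ for the norm of $L^2(m)$.

\begin{lem}\label{lem:example}
There is a bounded $f\ge0$ on $\Sigma$ such that
\[
\int f\,dm\ge\frac cv,\qquad\big\|e^{vz}\bar P_Sf\big\|^2\le\frac{C\,e^{-v^2S}}{v^2\sqrt\tau}.
\]
\end{lem}

\begin{proof}
We compare $\bar P_sf$ with an explicit solution of the equation. The error is controlled by Davies' method of exponential weights \cite{davies}.

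\smallskip\noindent\emph{An explicit solution.} For $0<s\le S$ write $T=\tau-s\in[-1,\tau)$. Let $g_s$ be the centered Gaussian density of variance $s$ on the line. Put $U=GK$, where
\[
G(s,z)=\int_0^\infty e^{vw/2}g_s(z+vS+w)\,dw,\qquad K(s,r)=\frac{e^{Tr-T^3/6}}{a(r)} .
\]
Since $a''=2ra$, we have $\partial_sU=\frac12\Delta U-q\,\partial_rU$. We also have
\[
\partial_zG=-\frac v2G-g_s(z+vS)\le-\frac v2G,\qquad\partial_rK=(T+q)K .
\]
On the top of $\Sigma$ the outward derivative of $U$ is nonnegative, because $q(L)\ge1$. The same is true on the left arc. Indeed, the outward normal there is a positive multiple of $(z,r-L)$, and $q\le2\tau$ on $[0,L]$, so
\[
z\,\partial_zU-(L-r)\,\partial_rU\ge\Big(\frac{v^2\tau}{4}-\frac{3\tau^3}{2}\Big)U\ge0 .
\]
To deal with the rest of the boundary we use the cutoff
\[
\chi=\max\big\{0,\ \min\{1,\ r-|z|/v,\ \tau/2-z/v\}\big\}.
\]
It vanishes on the bottom and on the right arc, and satisfies $|\partial_r\chi|\le1$ and $|\partial_z\chi|\le1/v$.

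\smallskip\noindent\emph{The initial condition.} Let $f$ be the limit of $\chi U$ as $s\downarrow0$, that is,
\[
f=\chi\,\mathbb{I}_{z<-vS}\;e^{-v(z+vS)/2}\,\frac{e^{\tau r-\tau^3/6}}{a(r)} .
\]
Consider the rectangle where $-vS-\frac1{2v}<z<-vS$ and $L-\frac12\sqrt\tau<r<L$. It lies in $\Sigma$, because $\sqrt{R^2-\tau/4}\ge R-1/(4v)$, and $\chi=1$ on it. The function $\tau r-\tau^3/6-(2r)^{3/2}/3$ vanishes at $r=L$ together with its first derivative. Its second derivative is $O(1/\tau)$ on the rectangle. Lemma \ref{lem:airy} therefore gives $fa^2\ge c/\sqrt\tau$ there, and so $\int f\,dm\ge c/v$.

\smallskip\noindent\emph{The energy estimate.} Put
\[
\phi=e^{v(z+vS)-v^2s/2},\qquad V=(\bar P_sf-\chi U)_+,\qquad F=\phi V,\qquad\eta=\phi^2V .
\]
Then $\|F\|\to0$ as $s\downarrow0$. Since $\chi\eta\ge0$, Green's formula and the boundary signs above give
\[
2\int\eta\,\partial_s(\chi U)\,dm\ge-\int\nabla U\cdot\nabla(\chi\eta)\,dm=-\int\nabla(\chi U)\cdot\nabla\eta\,dm+\int\nabla\chi\cdot(U\nabla\eta-\eta\nabla U)\,dm .
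\]
On the other hand, $2\int\eta\,\partial_s\bar P_sf\,dm=-\int\nabla\bar P_sf\cdot\nabla\eta\,dm$. Using $\nabla V\cdot\nabla\eta=|\nabla F|^2-v^2F^2$, we obtain
\begin{align*}
\frac{d}{ds}\|F\|^2&\le-\|\nabla F\|^2-\int\phi\,\Big(U\,\nabla\chi\cdot\nabla F+F\,\big(vU\partial_z\chi-\nabla\chi\cdot\nabla U\big)\Big)dm\\
&\le-\|\nabla F\|^2+2\mathcal J\big(\|\nabla F\|+\|F\|\big)\ \le\ \mathcal J^2+2\mathcal J\|F\|,
\end{align*}
where
\[
\mathcal J(s)=\Big\|\phi\,\big(U+|\partial_rU|+|\partial_zU|/v\big)\,\mathbb{I}_{0<\chi<1}\Big\| .
\]
Consequently
\begin{equation}\label{eq:energy}
\|F(S)\|\le2\int_0^S\mathcal J\,ds+\Big(\int_0^S\mathcal J^2\,ds\Big)^{1/2}.
\end{equation}

\smallskip\noindent\emph{The size of $\mathcal J$.} Completing the square gives
\begin{equation}\label{eq:long}
\phi\,\big(G+|\partial_zG|/v\big)=\frac1v\int g_s(\xi)\,\pi(dw),\qquad\xi=z+v(T+1)+w,
\end{equation}
where $\pi=\delta_0+\frac{3v}{2}e^{-vw/2}\mathbb{I}_{w>0}\,dw$. Note that $\int e^w\pi(dw)\le C$. In the vertical variable,
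\begin{equation}\label{eq:vert}
a\,\big(K+|\partial_rK|\big)\le C(T+2)\,e^{(T+2)r-T^3/6}.
\end{equation}
The set $\{0<\chi<1\}$ is covered by two regions.
\begin{enumerate}
\item The first is $|z|/v<r<|z|/v+1$. Here $r\le T+2+(w+|\xi|)/v$. Let $\alpha=(T+2)/v$, so that $\alpha\le1$ and $\alpha^2s\le(T+2)^2$. The norm of $g_s(\xi)e^{\alpha|\xi|}$ in $L^2(d\xi)$ is at most $Cs^{-1/4}e^{\alpha^2s/2}$. By Minkowski's inequality, this region contributes to $\mathcal J$ at most
\[
\frac{C}{vs^{1/4}}\,(T+2)\,e^{2(T+2)^2-T^3/6}\le\frac{Ce^{-T}}{vs^{1/4}} .
\]
\item The second is $z\ge v\tau/4$. Here $\xi\ge v\tau/4$. Since $s\le2\tau$, the $L^2(dz)$ norm of Equation \ref{eq:long} on this region is at most
\[
Cv^{-1}s^{-1/4}e^{-v^2\tau/128}\le Cv^{-1}s^{-1/4}e^{-2\tau^3}.
\]
The norm of Equation \ref{eq:vert} in $L^2([0,L],dr)$ is at most $Ce^{\tau^3}$. So this region obeys the same bound as the first.
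\end{enumerate}
Thus $\mathcal J(s)\le Cv^{-1}s^{-1/4}e^{s-\tau}$, and Equation \ref{eq:energy} gives $\|F(S)\|\le Cv^{-1}\tau^{-1/4}$.

At time $s=S$ we have $T=-1$, so $aK=e^{1/6-r}$ has bounded norm in $L^2([0,\infty),dr)$. Equation \ref{eq:long} then gives $\|\phi U(S)\|\le Cv^{-1}\tau^{-1/4}$ as well. The lemma follows, since $0\le\bar P_Sf\le U+V$ and $\phi=e^{vz+v^2S/2}$ at that time.
\end{proof}

We can now prove the main theorem, which we state again.

\begin{thm*}
For every $n\ge1$ and every $0<t\le d^2$, with $\rho=d/\sqrt t$,
\[
c\,\frac{\rho}{\min\{n,\rho^2\}^{1/3}}\,e^{-\rho^2/2}\ \le\ M_n(t,d)\ \le\ C\,\frac{\rho}{\min\{n,\rho^2\}^{1/3}}\,e^{-\rho^2/2}.
\]
In particular, $\inf_nM_n(t,d)$ lies between two universal multiples of $(d^2/t)^{1/6}e^{-d^2/2t}$.
\end{thm*}

\begin{proof}
For the lower bound we use Theorem \ref{thm:lower}. If $|x-y|\ge d/2$, the second entry of the maximum gives the claim. If $|x-y|<d/2$, the first entry gives $h_t(x,y)\ge e^{-\rho^2/8}\ge\rho e^{-\rho^2/2}$.

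For the upper bound let $\tau=c_0\min\{n,\rho^2\}^{1/3}$, where $c_0$ is a small universal constant. If $\tau<\tau_0$, then $\min\{n,\rho^2\}$ is bounded and Equation \ref{eq:interval} suffices. So assume $\tau\ge\tau_0$. When $c_0$ is small enough, two things hold. First, $\omega=a^{2/(n-2)}$ is concave on $[0,L]$, by Lemma \ref{lem:airy}. Second, by continuity there is $v\ge16\tau$ with
\[
\frac{2vS+3/v}{\sqrt{2S}}=\rho .
\]
By scaling we may therefore take $t=2S$ and $d=2vS+3/v$. This $d$ exceeds the diameter of $\Sigma$.

Let $f$ be given by Lemma \ref{lem:example}, and let $\tilde f(z,r)=f(-z,r)$. By Cauchy--Schwarz and the symmetry of $\Sigma$,
\[
\int\tilde f\,\bar P_tf\,dm=\int\big(e^{-vz}\bar P_S\tilde f\big)\big(e^{vz}\bar P_Sf\big)\,dm\le\big\|e^{vz}\bar P_Sf\big\|^2 .
\]
Lemma \ref{lem:thin}, Equation \ref{eq:mass} and Lemma \ref{lem:example} now give
\[
M_n(t,d)\le\frac{Cv}{\sqrt\tau}\,e^{-v^2S}.
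\]
Finally, $v\sqrt\tau\le\rho$ and $\rho^2/2\le v^2S+4$. So the right side is at most $C\rho\,\tau^{-1}e^{-\rho^2/2}$, as required.
\end{proof}

\section{Conclusions}

For $t\le d^2$, the smallest Doeblin constant among convex sets of diameter at most $d$ falls like $n^{-1/3}$ as the dimension grows. Its order stops changing once $n$ reaches $d^2/t$. The lower bound used the dimension and the diameter only to control the entropy that one heat flow loses between times $t/4$ and $t$. The example used only two coordinates in an essential way; the others served to produce a weight.

Our constants are universal but far from optimal, and this leaves several questions. The theorem shows that the interval is not extremal once $n$ and $d^2/t$ both exceed a universal constant. It does not identify the first dimension in which this happens. It also does not decide whether the interval is extremal when $t$ is comparable to $d^2$ or larger. Finally, we do not know whether $\rho^{-1/3}e^{\rho^2/2}\inf_nM_n(t,d)$ has a limit as $\rho\to\infty$, or whether nearly extremal sets must resemble the Airy construction of Section 4.

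\begin{thebibliography}{99}

\bibitem{ac} J. M. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. \emph{IEEE Trans. Inform. Theory}, 71, 2025.

\bibitem{ags} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.

\bibitem{asz} L. Ambrosio, G. Savar\'e and L. Zambotti. Existence and stability for Fokker--Planck equations with log-concave reference measure. \emph{Probab. Theory Related Fields}, 145, 2009.

\bibitem{bm} A. Baradat and L. Monsaingeon. Small noise limit and convexity for generalized incompressible flows, Schr\"odinger problems, and optimal transport. \emph{Arch. Ration. Mech. Anal.}, 235, 2020.

\bibitem{basshsu} R. F. Bass and P. Hsu. Some potential theory for reflecting Brownian motion in H\"older and Lipschitz domains. \emph{Ann. Probab.}, 19, 1991.

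\bibitem{bc} K. Burdzy and Z.-Q. Chen. Weak convergence of reflecting Brownian motions. \emph{Electron. Commun. Probab.}, 3, 1998.

\bibitem{ds} S. Daneri and G. Savar\'e. Eulerian calculus for the displacement convexity in the Wasserstein distance. \emph{SIAM J. Math. Anal.}, 40, 2008.

\bibitem{davies} E. B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. \emph{Amer. J. Math.}, 109, 1987.

\bibitem{fs} P. L. Ferrari and H. Spohn. Constrained Brownian motion: fluctuations away from circular and parabolic barriers. \emph{Ann. Probab.}, 33, 2005.

\bibitem{fl} R. L. Frank and S. Larson. Uniform bounds for Neumann heat kernels and their traces in convex sets. arXiv:2601.07341, 2026.

\bibitem{liyau} P. Li and S.-T. Yau. On the parabolic kernel of the Schr\"odinger operator. \emph{Acta Math.}, 156, 1986.

\bibitem{loper} J. Loper. Uniform ergodicity for Brownian motion in a bounded convex set. arXiv preprint, January 2018.

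\bibitem{mtv} L. Monsaingeon, L. Tamanini and D. Vorotnikov. The dynamical Schr\"odinger problem in abstract metric spaces. \emph{Adv. Math.}, 426, 2023.

\bibitem{olver} F. W. J. Olver. \emph{Asymptotics and Special Functions}. Academic Press, 1974.

\bibitem{simon} B. Simon. A canonical decomposition for quadratic forms with applications to monotone convergence theorems. \emph{J. Funct. Anal.}, 28, 1978.

\bibitem{wang97} F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probab. Theory Related Fields}, 109, 1997.

\bibitem{wang10} F.-Y. Wang. Harnack inequalities on manifolds with boundary and applications. \emph{J. Math. Pures Appl.}, 94, 2010.

\bibitem{wangbook} F.-Y. Wang. \emph{Analysis for Diffusion Processes on Riemannian Manifolds}. World Scientific, 2014.

\end{thebibliography}

\end{document}
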